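\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{construction}{Construction}
\crefname{construction}{Construction}{Constructions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Finding Relevant Points\\ in Three and Four Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point of a nearest-neighbor training set is \emph{relevant} if deleting it changes the classification of some query. In the plane, the relevant points among $n$ training points can be found in time $O(n\log n)$. We show that near-linear time in three dimensions would give near-quadratic time for all-pairs shortest paths. More precisely, time $O(n^\alpha)$ with $\alpha\ge1$, even for two classes and points in general position, would give time $O(N^{2\alpha}\log^2N)$ for $N$-vertex graphs with polynomially bounded nonnegative integer edge lengths. We also prove unconditional bounds for decision trees that test signs of polynomials of arbitrary degree, each in the coordinates of at most $d+2$ points of $\R^d$. To find the relevant points, such trees need $\Omega(n^{3/2})$ tests for $d=3$ and $\Omega(n^2)$ tests for $d=4$. The second bound is tight for randomized trees and points in general position. Our proof also shows that $\Omega(n^{3/2})$ five-point tests are needed to count the facets of a four-dimensional convex hull or to decide whether it is simplicial.
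\end{abstract}

\section{Introduction}

A nearest-neighbor classifier stores a set of labeled training points and gives each query the label of the closest one. Many of these points may have no effect on its answers. A training point is \emph{relevant} when its deletion alters the answer to some query, and all other points can be discarded together without changing the classifier~\cite{Epp}. The problem of finding the relevant points was studied by Clarkson~\cite{Cla} and has since been the subject of a sequence of output-sensitive algorithms~\cite{Bre,Epp,Flo}.

In the plane, the problem is solved in time $O(n\log n)$ by building the Voronoi diagram and inspecting the walls between cells of different classes. In three and four dimensions the diagram can have quadratic size, and the same method takes time $O(n^2)$~\cite{Cha}. But the size of the diagram says nothing about the difficulty of a problem whose answer has only $n$ bits. The Euclidean minimum spanning tree can also be read from the Voronoi diagram, and in three dimensions it can now be found in near-linear time~\cite{CheMoDin}. Eppstein's algorithm for relevant points~\cite{Epp} is built from minimum spanning trees and extreme points, so in three dimensions both of its subroutines take near-linear time. One might hope that the whole problem does too.

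In this work we identify an obstacle. A three-dimensional training set of $O(N^2)$ points can perform the $N^3$ additions and comparisons of a matrix product, and report the results by making certain points relevant.

\subsection{New results}

Our starting point is a family of finite sets of real numbers $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$, together with an open interval $(l_{ij},r_{ij})$, called a \emph{window}, for each pair of indices. Each number has a cell in the one-dimensional Voronoi diagram of its own set. We represent the numbers by points in space so that, apart from borderline cases, the points for $x\in X_i$ and $y\in Y_j$ are Voronoi neighbors exactly when the sum of the cells of $x$ and $y$ meets the window for $i$ and $j$.

\begin{construction}[three dimensions]
\label{con:three}
Write points of $\R^3$ as $(s,z)$ with $s\in\R$ and $z\in\R^2$. Let $c_i=2N^2+i$, $u_j=(j,j^2)$, and $v_j=(1,2j)$, and let $\eps>0$ be small.
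\begin{enumerate}
\item For each $i$ and each $x\in X_i$, create the point $a(i,x)=(c_i+\eps^2x,\;0)$.
\item For each $j$ and each $y\in Y_j$, create the point $b(j,y)=(t,\;u_j+tv_j)$, where $t=\eps^4y$.
\item For each $i$ and $j$, and for both $(e,\omega)=(-\eps,l_{ij})$ and $(e,\omega)=(\eps,r_{ij})$, create a \emph{guard}
\[
\bigl(ec_i,\;\lambda u_j+\mu v_j\bigr),\qquad
\lambda=1-e^2+2e^3,\qquad \mu=c_i(e-e^2+e^3)+e^5\omega .
\]
\end{enumerate}
\end{construction}

The training set is obtained by squeezing these points toward the $s$-axis. All of the sets $X_i$ lie on this axis, and each set $Y_j$ lies on its own line, skew to the axis. An empty sphere through $a(i,x)$ and $b(j,y)$ has two degrees of freedom, a position $\xi$ in the cell of $x$ and a position $\zeta$ in the cell of $y$. The two guards for $i$ and $j$ touch the sphere approximately when $\xi+\zeta=l_{ij}$ and when $\xi+\zeta=r_{ij}$, and no other guard ever touches it. Each number is represented only once, but takes part in the comparisons for $N$ different windows.

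From this construction and a four-dimensional counterpart we obtain the following results. Those on relevant points hold already for two classes and points in general position.

\begin{itemize}
\item Suppose that the relevant points in $\R^3$ can be found in time $O(n^\alpha)$, where $\alpha\ge1$, for integer coordinates of $O(\log n)$ bits. Then Boolean $N\times N$ matrices can be multiplied in time $O(N^{2\alpha})$. For polynomially bounded nonnegative integer weights, min-plus matrix products and all-pairs shortest paths can be computed in time $O(N^{2\alpha}\log^2N)$. In $\R^4$, the same assumption solves convolution-3SUM on $N$ polynomially bounded integers in time $O(N^\alpha)$. See \cref{thm:apsp,thm:conv}.

\item Consider algorithms that learn about their input only from the signs of polynomials, each depending on at most $d+2$ points of $\R^d$. These include the orientation and in-sphere tests used to construct Voronoi diagrams, as well as comparisons of distances. Even with randomization, such algorithms need $\Omega(n^{3/2})$ tests to find the relevant points in $\R^3$, and $\Omega(n^2)$ tests in $\R^4$. Thus in four dimensions, in this model, constructing the whole diagram is optimal in the worst case. See \cref{thm:trees}.

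\item With tests on at most five points, $\Omega(n^{3/2})$ tests are needed to count the tetrahedra of a Delaunay triangulation in $\R^3$, to count the facets of a convex hull in $\R^4$, or to decide whether such a hull is simplicial. See \cref{thm:hull}.
\end{itemize}

The reductions apply to arbitrary algorithms, while the unconditional bounds depend on the limit on the number of points in a test. For the arithmetic problems that we encode, tests involving more numbers are known to be more powerful~\cite{Fre,GroPet}. Moreover, Alman and Vassilevska Williams~\cite{AlmVas} have given truly subcubic and subquadratic algorithms for shortest paths and 3SUM, respectively. We therefore do not claim the exponents $3/2$ and $2$ for unrestricted algorithms. However, we know of no shortest path algorithm for general weighted graphs whose exponent approaches $2$, as would follow from a near-linear algorithm for relevant points in $\R^3$. We do not prove a matching upper bound in three dimensions.

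\subsection{Related work}

Let $k$ denote the number of relevant points. Bremner et al.~\cite{Bre} solved the planar problem for two classes in optimal time $O(n\log k)$. In any fixed dimension, Eppstein~\cite{Epp} improved Clarkson's algorithm to time $O(n^2+nk^2)$, and Flores-Velazco~\cite{Flo} removed the first term, also obtaining expected time $O(nk\log k)$ in $\R^3$. We are not aware of an earlier lower bound above $n\log n$, conditional or otherwise, in three or four dimensions. Rohrer and Weber~\cite{RohWeb} proved NP-hardness for the different problem of finding a smallest subset of a degenerate training set that gives the same classifier.

The closest lower bounds are those of Erickson~\cite{Eri-hull}. He proved that $\Omega(n^{\lceil d/2\rceil-1}+n\log n)$ orientation tests are needed to count the facets of a convex hull in $\R^d$ or to decide whether it is simplicial, and that the latter problem is 3SUM-hard in $\R^5$. His bound is tight in odd dimensions, but in $\R^4$ it is only $\Omega(n\log n)$. \cref{thm:hull} raises it to $\Omega(n^{3/2})$. Our adversary follows the method of Erickson and Seidel~\cite{EriSei}, which prepares many near-degeneracies that can be triggered one at a time. Choosing the input after the decision tree, with parameters on widely separated scales, is an idea from~\cite{Eri-lin}.

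The closest geometric construction is that of Nevo, Santos, and Wilson~\cite{NevSanWil}, who found $4$-polytopes with $\Omega(n^{3/2})$ facets that are not simplices. They divide the grid formed by the join of two paths into regions and add a vertex for each region, and our exponent comes from the same kind of count. We need in addition that the polytope come from a Euclidean Voronoi diagram, that it encode arbitrary numbers, and that the encoded answers be visible in the relevance of single points. Encoding a problem on triples of vertices by $O(N^2)$ objects in $\R^3$ also appears in Chan's reduction to Klee's measure problem~\cite{Chan}. Our four-dimensional construction uses a form of the Cayley embedding of Minkowski sums~\cite{HubRamSan}.

\section{Preliminaries}

\subsection{Relevant points and empty spheres}

Our training sets have two classes, red and blue. A sphere is \emph{empty} if no training point lies strictly inside it. Two training points form a \emph{Delaunay edge} if some sphere passes through both and has all other training points strictly outside. Points in $\R^d$ are in \emph{general position} if no $d+1$ of them lie on a hyperplane and no $d+2$ lie on a sphere. The following criterion is standard~\cite{Bre,Epp}.

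\begin{lemma}
\label{lem:relevant}
A red point $p$ is relevant if it forms a Delaunay edge with a blue point. It is not relevant if no empty sphere passes through both $p$ and a blue point.
\end{lemma}

\begin{proof}
In the first case, move the center of a witnessing sphere slightly toward $p$. The resulting query has $p$ as its unique nearest point and the blue point as its unique second-nearest point.

For the second case, consider a query having $p$ among its nearest points, and suppose that a blue point $q$ is among its nearest points after $p$ is deleted. The closed ball centered at the query with $q$ on its boundary contains $p$, and has no other training point in its interior. Shrinking this ball toward $q$ until $p$ is on its boundary produces an empty sphere through $p$ and $q$. Hence there is no such $q$, and the query has only red nearest points both before and after the deletion.
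\end{proof}

\subsection{Squeezing}

Write points of $\R^d$ as $(s,z)$ with $s\in\R$ and $z\in\R^{d-1}$. Near the $s$-axis, the term $|z|^2$ in the equation of a sphere is negligible, and we simplify our calculations by omitting it. A \emph{parabolic function} is a function
\[
h(s,z)=\kappa s^2+\text{(an affine function of $s$ and $z$)}.
\]
Let $p\ne q$ be points in a finite list $P$. We call the pair $pq$ \emph{exposed} if some parabolic function with $\kappa>0$ vanishes at $p$ and $q$ and is positive on the rest of $P$. We call it \emph{hidden} if the only parabolic function that vanishes at $p$ and $q$ and is nonnegative on $P$ is the zero function. Neither property is affected by scaling $P$.

For $\delta>0$, the \emph{squeezed} list $P^\delta$ is obtained by replacing the $t$th point $(s,z)$ of $P$, for each $t\ge1$, by
\[
(s,\delta z)+\delta^2(t,t^2,\dots,t^d).
\]
The second term serves only to remove degeneracies.

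\begin{lemma}
\label{lem:squeeze}
Fix $d$. For every $P$ and all sufficiently small $\delta>0$, the list $P^\delta$ is in general position, each exposed pair of $P$ becomes a Delaunay edge of $P^\delta$, and each hidden pair becomes a pair on no empty sphere. If $P$ has at most $U\ge2$ points, with integer coordinates of absolute value at most $U$, then $\delta\le U^{-c}$ suffices, for a constant $c$ depending only on $d$.
\end{lemma}

\begin{proof}
In this proof, constants in $O$-notation may depend on $P$, and in the integer case they are polynomial in $U$. For the integer case we use a standard consequence of Cramer's rule: a feasible system of linear equations and weak inequalities, in a bounded number of variables and with polynomially bounded integer coefficients, has a polynomially bounded solution~\cite{Sch}.

Parabolic functions are the linear functions of the vector $V(p)=(1,s,z,s^2)\in\R^{d+2}$. Write the squeezed image of $p$ as $(s',\delta z')$, so that $(s',z')=(s,z)+O(\delta)$. The expression $\kappa|\cdot|^2+\text{(affine)}$, evaluated at this image, is a linear function of
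\[
V_\delta(p)=(1,s',z',s'^2+\delta^2|z'|^2)=V(p)+O(\delta)
\]
with last coefficient $\kappa$. Every linear function of $V_\delta(p)$ arises in this way.

Suppose that $pq$ is exposed. After scaling, there is a linear function with coefficients $O(1)$ and with $\kappa\ge1$ that vanishes at $V(p)$ and $V(q)$ and is at least $1$ at every other $V(r)$. Passing from $V$ to $V_\delta$ changes its values by $O(\delta)$. The points $p$ and $q$ differ in some coordinate, by at least $1$ in the integer case. Subtracting an affine function of that coordinate, with coefficients $O(\delta)$, restores the two zeros and leaves the other values positive. The result describes a sphere witnessing a Delaunay edge.

Suppose that $pq$ is hidden. By Farkas' lemma, the vectors $V(r)$ for $r\in P$, together with $-V(p)$ and $-V(q)$, generate all of $\R^{d+2}$ as a cone. Thus each standard basis vector and its negative are nonnegative combinations of at most $d+2$ of these vectors, with coefficients $O(1)$. The same combinations formed with $V_\delta$ are within $O(\delta)$ of the signed basis vectors. An empty sphere through the images of $p$ and $q$ would give a nonzero linear function that is nonnegative on all of these combinations. This is impossible, as one sees by considering its coefficient of largest absolute value.

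Finally, each orientation or in-sphere determinant of $P^\delta$ is a polynomial in $\delta$. Its coefficient of $\delta^{2d}$ or $\delta^{2d+4}$, respectively, is the same determinant for the points $(t,\dots,t^d)$. A hyperplane contains at most $d$ such points. A sphere contains at most $d+1$ with $t>0$, by Descartes' rule of signs, because in its equation the powers of $t$ above $t^d$ have nonnegative coefficients. So each determinant is a nonzero polynomial, and has no sufficiently small positive root. In the integer case its coefficients are polynomially bounded integers, and its lowest nonzero term dominates for $\delta\le U^{-c}$.
\end{proof}

\subsection{Window systems}

A \emph{window system} consists of finite sets $X_1,\dots,X_N,Y_1,\dots,Y_N\subset\R$ and nonempty windows $(l_{ij},r_{ij})$ for $1\le i,j\le N$. It is \emph{diagonal} if its windows are specified by three sequences $l_m$, $r_m$, and $w_m$, as
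\[
(l_{ij},r_{ij})=(l_{i+j}+w_{i-j},\;r_{i+j}-w_{i-j}).
\]
We let $W\ge1$ bound the absolute values of all numbers in the specification.

An element $x$ of one of the sets is \emph{inner} if it is neither the minimum nor the maximum of that set. Its \emph{cell} $I(x)$ is the closed interval of numbers that are at least as close to $x$ as to any other element of that set. Let $x\in X_i$ and $y\in Y_j$ be inner, and let $0<\eta\le1$. The pair $(x,y)$ \emph{hits with margin $\eta$} if
\[
l_{ij}+\eta\le\xi+\zeta\le r_{ij}-\eta
\]
for some $\xi$ and $\zeta$ in the interiors of $I(x)$ and $I(y)$. It \emph{misses with margin $\eta$} if the interval $I(x)+I(y)$ is at distance at least $\eta$ from $(l_{ij},r_{ij})$.

\subsection{Decision trees}

An \emph{$m$-point test} specifies at most $m$ of the input points, by their indices, and a polynomial in their coordinates. It returns the sign of this polynomial. The degree and the real coefficients are unrestricted. A \emph{decision tree} for $n$ points is a finite tree with a test at each internal node and an output at each leaf. The tree may depend on $n$ and on the classes of the points, and only tests are counted. A \emph{randomized} decision tree is a probability distribution on finitely many trees that is correct with probability at least $2/3$ on each allowed input. Its cost is the worst-case expected number of tests.

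\section{Correctness}

In this section, $O^*(t)$ denotes a quantity of absolute value at most $(2NW)^{c}\,t$, for an absolute constant $c$. We say that $\eps>0$ is \emph{small for margin $\eta$} if $\eps\le\eta/(2NW)^{c_0}$, where the integer $c_0$ is a sufficiently large absolute constant.

\subsection{Three dimensions}

\begin{lemma}
\label{lem:three}
In \cref{con:three}, let $\eps$ be small for margin $\eta$, and let $x\in X_i$ and $y\in Y_j$ be inner. The pair $a(i,x)\,b(j,y)$ is exposed if $(x,y)$ hits with margin $\eta$, and hidden if $(x,y)$ misses with margin $\eta$.
\end{lemma}

\begin{proof}
Write a parabolic function as $h(s,z)=f(s)+\ell(z)$ with $\ell$ linear. Its restriction to the $s$-axis is $f$, and its restriction to the line carrying $Y_j$ is
\[
g(t)=h(t,u_j+tv_j)=f(t)+\ell(u_j)+t\,\ell(v_j).
\]
Since $\det(u_j,v_j)=j^2\ne0$, any two polynomials $f$ and $g$ of degree at most two with the same quadratic coefficient $\kappa$ arise from exactly one $h$.

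Suppose that $h\ne0$ vanishes at $a(i,x)$ and $b(j,y)$ and is nonnegative at the other points representing $X_i$ and $Y_j$. Each of $f$ and $g$ then has a zero between two places where it is nonnegative, so $\kappa\ge0$. If $\kappa=0$, both vanish identically, and so does $h$. We may therefore scale $h$ so that $\kappa=1$, and write
\[
f(s)=(s-\sigma)^2-f_0,\qquad g(t)=(t-\tau)^2-g_0,\qquad
\sigma=c_i+\eps^2\xi,\qquad \tau=\eps^4\zeta .
\]
The two zeros give $f_0=\eps^4(x-\xi)^2$ and $g_0=\eps^8(y-\zeta)^2$. The nonnegativity conditions say exactly that $\xi\in I(x)$ and $\zeta\in I(y)$. Conversely, every such $\xi$ and $\zeta$ define a function $h$ with these properties. When they are interior to their cells, $h$ is positive at the other points representing $X_i$ and $Y_j$. Note that $|\xi|,|\zeta|\le W$, so all coefficients of $h$ are $O^*(1)$.

We evaluate this function at the remaining points. At those representing $X_{i'}$ for $i'\ne i$, its value is $(i-i')^2+O^*(\eps^2)>0$. For the others, comparing $f$ with $g$ gives
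\[
\ell(u_j)=\tau^2-\sigma^2+f_0-g_0,\qquad \ell(v_j)=2(\sigma-\tau),
\]
and hence, for all $s$, $\lambda$, and $\mu$,
\begin{equation}
\label{eq:h}
h(s,\lambda u_j+\mu v_j)=(1-\lambda)(\sigma^2-f_0)+\lambda(\tau^2-g_0)+s^2-2(s-\mu)\sigma-2\mu\tau .
\end{equation}

First let $j'=j+m$ be an index different from $j$. The points representing $Y_{j'}$ and the guards with second index $j'$ all lie within $O^*(\eps)$ of $(0,u_{j'})$. We have
\[
u_{j'}=\Bigl(1-\frac{m^2}{j^2}\Bigr)u_j+\frac{mj'}{j}\,v_j .
\]
By \eqref{eq:h}, the value of $h$ at each of these points is
\[
\frac{c_i}{j^2}\bigl(m^2c_i+2mjj'\bigr)+O^*(\eps).
\]
Because $c_i\ge2N^2+1$ and $jj'\le N^2$, the first term is at least $2$, and the value is positive.

It remains to consider the guards with indices $(i',j)$. Put $c=c_{i'}$. For such a guard,
\[
1-\lambda=e^2-2e^3,\qquad s^2=e^2c^2,\qquad s-\mu=c(e^2-e^3)-e^5\omega .
\]
The terms $(1-\lambda)f_0$ and $\lambda(\tau^2-g_0)$ in \eqref{eq:h} are $O^*(\eps^6)$, and $\mu\tau=ce^5\zeta+O^*(\eps^6)$. Collecting the other terms, we find that $h$ has value
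\[
e^2(\sigma-c)^2-2e^3\sigma(\sigma-c)+2e^5\omega\sigma-2ce^5\zeta+O^*(\eps^6).
\]
If $i'\ne i$, this equals $\eps^2(i-i')^2+O^*(\eps^3)$, which is positive. If $i'=i$, then $\sigma-c=e^2\xi$, and the value is $2c_ie^5(\omega-\xi-\zeta)+O^*(\eps^6)$. The two guards for $i$ and $j$ therefore receive the values
\begin{equation}
\label{eq:guards}
2c_i\eps^5(\xi+\zeta-l_{ij})+O^*(\eps^6)
\qquad\text{and}\qquad
2c_i\eps^5(r_{ij}-\xi-\zeta)+O^*(\eps^6).
\end{equation}

If $(x,y)$ hits, choose $\xi$ and $\zeta$ witnessing this. Both values in \eqref{eq:guards} are positive, so $h$ exposes the pair. If $(x,y)$ misses, then one of these values is negative for every $\xi\in I(x)$ and $\zeta\in I(y)$, so the pair is hidden.
\end{proof}

\subsection{Four dimensions}

With one more dimension, the two ends of a window can each be enforced by a pair of guards acting together. For a diagonal system, this lets $O(N)$ guards serve all $N^2$ windows.

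\begin{construction}[four dimensions]
\label{con:four}
Given a diagonal window system, create the following points $(s;z)$ with $z\in\R^3$.
\begin{enumerate}
\item For $x\in X_i$, the point $a(i,x)=(0;\;3t,\,0,\,3t^2)$, where $t=N+i+\eps^2x$.
\item For $y\in Y_j$, the point $b(j,y)=(2;\;0,\,t,\,t^2)$, where $t=j+\eps^2y$.
\item For $2\le m\le2N$, and for both $(e,\omega)=(-\eps,l_m)$ and $(e,\omega)=(\eps,r_m)$, the \emph{sum guard}
\[
\Bigl(1;\;\frac t2,\,\frac t2,\,\frac{t^2-e^2}{2}+e^3\omega\Bigr),\qquad\text{where } t=N+m+e .
\]
\item For $-N<m<N$, the \emph{difference guard}
\[
\Bigl(3;\;\frac{3t}2,\,-\frac{3t}2,\,\frac{3t^2}{2}-3\eps^3w_m\Bigr),\qquad\text{where } t=N+m .
\]
\end{enumerate}
\end{construction}

\begin{lemma}
\label{lem:four}
The statement of \cref{lem:three} also holds for \cref{con:four}.
\end{lemma}

\begin{proof}
Let $h=f(s)+\ell(z)$ be a nonzero parabolic function that vanishes at $a(i,x)$ and $b(j,y)$ and is nonnegative at all the points. On the $a$-points, and also on the $b$-points, $h$ is a polynomial of degree at most two in $t$. Since $x$ and $y$ are inner, the coefficient of $z_3$ in $\ell$ is nonnegative, and if it is zero then $\ell=0$. In that case $f(0)=f(2)=0$ and $f(1),f(3)\ge0$, which forces $h=0$. So we may scale $h$ to the form
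\[
h=f(s)-2\sigma z_1-2\tau z_2+z_3,\qquad \sigma=N+i+\eps^2\xi,\qquad \tau=j+\eps^2\zeta .
\]

For any function of this form, put
\[
f_0=f(0)-3\sigma^2,\quad f_1=f(1)-\tfrac12(\sigma+\tau)^2,\quad
f_2=f(2)-\tau^2,\quad f_3=f(3)-\tfrac32(\sigma-\tau)^2 .
\]
Four numbers are the values at $0,1,2,3$ of a polynomial of degree at most two exactly when their third difference is zero. The four subtracted terms have third difference zero. Thus the only restriction on $f_0,\dots,f_3$ is
\[
3f_1+f_3=f_0+3f_2 .
\]
At the $a$-points $h$ equals $f_0+3(t-\sigma)^2$, and at the $b$-points it equals $f_2+(t-\tau)^2$. The required zeros determine $f_0=-3\eps^4(x-\xi)^2$ and $f_2=-\eps^4(y-\zeta)^2$. As before, $h$ is then nonnegative at the other $a$- and $b$-points exactly when $\xi\in I(x)$ and $\zeta\in I(y)$, and is positive there when $\xi$ and $\zeta$ are interior. For such $\xi$ and $\zeta$ we have $f_1+f_3/3=O^*(\eps^4)$, and $f_1$ is still free.

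At a sum guard $h=f_1+\Gamma$, and at a difference guard $h/3=f_3/3+\Delta$, where
\[
\Gamma=\frac{(t-\sigma-\tau)^2-e^2}{2}+e^3\omega,\qquad
\Delta=\frac{(t-\sigma+\tau)^2}{2}-\eps^3w_m .
\]
For $m=i+j$ we have $\Gamma=e^3(\omega-\xi-\zeta)+O^*(\eps^4)$, and otherwise $\Gamma\ge\frac12-O^*(\eps)$. For $m=i-j$ we have $\Delta=-\eps^3w_{i-j}+O^*(\eps^4)$, and otherwise $\Delta\ge\frac12-O^*(\eps)$. Therefore, independently of $f_1$,
\begin{equation}
\label{eq:four}
\min_{\text{sum guards}}h+\frac13\min_{\text{difference guards}}h
=\eps^3\min\{\xi+\zeta-l_{ij},\;r_{ij}-\xi-\zeta\}+O^*(\eps^4).
\end{equation}

If $(x,y)$ misses, the right side is always negative, so the pair is hidden. If $(x,y)$ hits, choose $\xi$ and $\zeta$ witnessing this, and choose $f_1=O^*(\eps^3)$ to make the first minimum equal to $\eps^3\eta/2$. By \eqref{eq:four}, the second minimum is positive as well. Finally,
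\[
\kappa=\frac{f(0)-2f(1)+f(2)}{2}=\sigma(\sigma-\tau)+O^*(\eps^3)>0,
\]
because $N+i-j\ge1$. So the pair is exposed.
\end{proof}

\subsection{The relevant points}

To complete either construction, we \emph{mark} some inner elements of the sets $Y_j$. We color their points blue and all other points red, and then squeeze.

\begin{theorem}
\label{thm:correct}
Let $x\in X_i$ be inner, and suppose that for every marked $y$ the pair $(x,y)$ either hits or misses with margin $\eta$. Apply either construction with $\eps$ small for margin $\eta$, and squeeze with sufficiently small $\delta$. The resulting training set is in general position, and the image of $a(i,x)$ is relevant if and only if $(x,y)$ hits for some marked $y$.

If the system is specified by integers and $\eta=1$, a single training set with this property for all such $x$ can be computed with $O(1)$ arithmetic operations per point. Its coordinates are integers of $O(\log(2NW))$ bits.
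\end{theorem}

\begin{proof}
The first part follows by combining \cref{lem:three} or \cref{lem:four} with \cref{lem:squeeze,lem:relevant}. For the second, take $W$ to be an integer, let $\eps=1/M$ with $M=(2NW)^{c_0}$, and multiply all coordinates by $2M^5$. They become integers, and both they and the number of points are polynomial in $NW$. By \cref{lem:squeeze} we may squeeze with $\delta=1/D$, for an integer $D$ polynomial in $NW$. Multiplying by $D^2$ clears the denominators.
\end{proof}

\section{Analysis}

\subsection{Reductions}

Running times in this subsection are for a word RAM with words of logarithmic length.

\begin{theorem}
\label{thm:apsp}
Let $\alpha\ge1$. Suppose that the relevant points of $n$ red and blue points in general position in $\R^3$, with polynomially bounded integer coordinates, can be found in time $O(n^\alpha)$. Then the following can be computed, for $N\times N$ matrices and $N$-vertex graphs with polynomially bounded integer entries and lengths:
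\begin{enumerate}
\item given matrices $A$, $B$, and $L\le R$, all pairs $(i,k)$ for which some $j$ has $L_{ij}\le A_{ik}+B_{kj}\le R_{ij}$, in time $O(N^{2\alpha})$;
\item Boolean matrix products, in time $O(N^{2\alpha})$;
\item min-plus matrix products, in time $O(N^{2\alpha}\log N)$;
\item all distances in a directed graph with nonnegative edge lengths, in time $O(N^{2\alpha}\log^2N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first problem, let the entries have absolute value at most the integer $H$, and put $K=3H+1$. Define
\[
x_{ik}=4(A_{ik}+Kk),\qquad y_{jk}=4(B_{kj}-Kk).
\]
Let $X_i$ consist of $x_{ik}-1$, $x_{ik}$, and $x_{ik}+1$ for all $k$, and define $Y_j$ in the same way from the $y_{jk}$. Mark the numbers $y_{jk}$, and use the windows $(4L_{ij}-2,\,4R_{ij}+2)$.

For fixed $i$ the $x_{ik}$ are distinct multiples of $4$, and likewise for the $y_{jk}$ with fixed $j$. So $I(x_{ik})+I(y_{jk'})$ is the interval of radius $1$ centered at $4v$, where
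\[
v=A_{ik}+B_{k'j}+K(k-k').
\]
The pair hits with margin $1$ if $L_{ij}\le v\le R_{ij}$, and otherwise misses with margin $1$. When $k\ne k'$ we have $|v|>H$, so the pair misses. By \cref{thm:correct}, the point for $x_{ik}$ is relevant exactly when $(i,k)$ should be reported. \cref{con:three} uses $8N^2$ points, which gives the first bound.

For the Boolean product of $U$ and $V$, take $A=0$ and $B_{kj}=V_{jk}$, and let $L_{ij}=R_{ij}=2-U_{ij}$.

For the min-plus product of $U$ and $V$, let $T$ be any matrix of thresholds. Take $A=-T$, $B_{kj}=V_{jk}$, and $R=-U$, with $L$ low enough to impose no constraint. One call then determines, for all $i$ and $k$, whether $\min_j(U_{ij}+V_{jk})\le T_{ik}$. As in~\cite{VasWil}, binary searches on all entries at once find the product in $O(\log N)$ calls.

Finally, give the missing edges of a graph a length greater than that of any simple path, and put zeros on the diagonal of its length matrix. Squaring this matrix $\lceil\log_2N\rceil$ times in the min-plus product gives all distances. Its entries stay polynomially bounded, since they are nonnegative and never increase.
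\end{proof}

\begin{theorem}
\label{thm:conv}
Make the assumption of \cref{thm:apsp} in $\R^4$ instead of $\R^3$. Let $A_1,\dots,A_N$, $B_1,\dots,B_N$, and $L_m\le R_m$ for $2\le m\le2N$ be polynomially bounded integers. Then all $i$ for which some $j$ has $L_{i+j}\le A_i+B_j\le R_{i+j}$ can be found in time $O(N^\alpha)$.
\end{theorem}

\begin{proof}
Let $X_i=\{4A_i-1,4A_i,4A_i+1\}$ and $Y_j=\{4B_j-1,4B_j,4B_j+1\}$, and mark the numbers $4B_j$. Take $l_m=4L_m-2$, $r_m=4R_m+2$, and $w_m=0$. The pair $(4A_i,4B_j)$ hits with margin $1$ if the inequalities hold, and otherwise misses with margin $1$. Apply \cref{thm:correct} to \cref{con:four}, which uses $12N-3$ points.
\end{proof}

The case $L=R$ solves the convolution-3SUM problem of P\u{a}tra\c{s}cu~\cite{Pat}.

\subsection{Unconditional bounds}

Each point in our constructions depends on just one number of the window system, which we call its \emph{parameter}. After squeezing, its coordinates are polynomials with rational coefficients in that parameter, $\eps$, and $\delta$. We now choose a system in which many pairs are on the border between hitting and missing, but each of these coincidences can be seen only from one particular set of $d+2$ points.

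Let $\F$ be a countable subfield of $\R$. All numbers denoted below by $\beta$, $\gamma$, $\rho$, or $\varphi$, with or without subscripts, are chosen to be algebraically independent over $\F$. We take them small enough that setting them all to zero would change each parameter by less than $1/100$. A \emph{couple} with \emph{midpoint} $\bar x$ consists of the two numbers
\[
x=\bar x-1-\varphi,\qquad x'=\bar x+1+\varphi,
\]
where each couple has its own $\varphi$. Parameters belonging to couples are \emph{movable}, and all others are \emph{fixed}. In the sets $Y_j$ we mark the smaller member of each couple. The \emph{base system} is defined as follows.

\begin{itemize}
\item For $d=3$ and $1\le k\le N$, put into $X_i$ the number $10k-3$ and a couple with midpoint $\bar x_{ik}$. Put into $Y_j$ the number $-10k-3$ and a couple with midpoint $\bar y_{jk}$. Let
\[
\bar x_{ik}=10k+\beta_i-\rho_k,\qquad \bar y_{jk}=-10k+\gamma_j+\rho_k,\qquad
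l_{ij}=\beta_i+\gamma_j,\qquad r_{ij}=1 .
\]
For each $i,j,k$, the four points of the couples for $\bar x_{ik}$ and $\bar y_{jk}$, together with the guard for $l_{ij}$, form a \emph{critical set}. Its \emph{slack} is $\bar x_{ik}+\bar y_{jk}-l_{ij}$. There are $8N^2$ points and $N^3$ critical sets.

\item For $d=4$, let $X_i$ consist of $-3$ and a couple with midpoint $\bar x_i$, and let $Y_j$ consist of $-3$ and a couple with midpoint $\bar y_j$. Let $r_m=1$ and
\begin{align*}
\bar x_i&=\rho_0+(\beta_1+\gamma_1)i+2\rho_1i^2, &
l_m&=\beta_0+\beta_1m+\rho_1m^2,\\
\bar y_j&=\beta_0+\gamma_0-\rho_0+(\beta_1-\gamma_1)j+2\rho_1j^2, &
w_m&=\gamma_0+\gamma_1m+\rho_1m^2 .
\end{align*}
For each $i,j$, the four points of the couples for $\bar x_i$ and $\bar y_j$, together with the guards for $l_{i+j}$ and $w_{i-j}$, form a critical set. Its slack is $\bar x_i+\bar y_j-l_{i+j}-w_{i-j}$. There are $12N-3$ points and $N^2$ critical sets.
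\end{itemize}

We regard each slack as an affine function of the movable parameters, through $\bar x=(x+x')/2$ and $\bar y=(y+y')/2$. All slacks are zero in the base system. To obtain any larger number of points, we may add to $X_1$ fixed integers below its minimum; this affects none of the arguments below.

\begin{lemma}
\label{lem:independent}
Let $S$ be a set of at most $d+2$ points that is not critical. In the base system, the movable parameters of $S$ are algebraically independent over the field generated by $\F$ and the fixed parameters of $S$.
\end{lemma}

\begin{proof}
All parameters are rational affine forms in algebraically independent numbers, and such forms are algebraically independent whenever their linear parts are linearly independent. So it suffices to show that no linear relation among the linear parts of the parameters of $S$ involves a movable parameter. Suppose that one does. For the numbers $\varphi$ to cancel, the members of each couple must have equal coefficients. The relation is therefore one among midpoints, each using two points of $S$, and fixed parameters, each using one.

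Let $d=3$. There are at most two midpoints. For the $\rho_k$ to cancel, there must be exactly two, with the same $k$, and this leaves room for at most one fixed parameter. Up to scaling, the two midpoints contribute $\beta_i-\beta_{i'}$, $\gamma_j-\gamma_{j'}$, or $\beta_i+\gamma_j$. A single fixed parameter can cancel only the last of these, and only if it is $l_{ij}$. Then $S$ is critical.

Let $d=4$. There are at most three midpoints, and at least two because $\rho_0$ must cancel. With three, there are no fixed parameters. Three midpoints of the same kind are linearly independent, since their coefficients of $\rho_0$, $\beta_1$, and $\rho_1$ form a Vandermonde matrix up to scaling. If both kinds occur, cancellation of $\beta_0$ makes the coefficients of the $\bar y_j$ sum to zero, and cancellation of $\rho_0$ then does the same for the $\bar x_i$. This is impossible, because one kind occurs only once.

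With two midpoints there are at most two fixed parameters. Up to scaling, the midpoints contribute $\bar x_i-\bar x_{i'}$, $\bar y_j-\bar y_{j'}$, or $\bar x_i+\bar y_j$. The first two expressions contain both $\beta_1$ and $\gamma_1$ but not $\beta_0$. Canceling them would require one $l_m$ and one $w_{m'}$, which would leave $\beta_0$ uncanceled. In the third case, $\beta_0$ and $\gamma_0$ force the relation to be $\bar x_i+\bar y_j=l_m+w_{m'}$. The coefficients of $\beta_1$ and $\gamma_1$ then give $m=i+j$ and $m'=i-j$, so $S$ is critical.
\end{proof}

\begin{lemma}
\label{lem:adversary}
Let $d\in\{3,4\}$, and let $\mathcal Q$ be a finite family of $(d+2)$-point tests on the indices of the points above. There are training sets $P_0$ and $P_C$, one for each critical set $C$, all in general position and with the same coloring, such that:
\begin{enumerate}
\item some index belongs to a relevant point in $P_C$ but not in $P_0$;
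\item there is a continuous motion from $P_0$ to $P_C$ during which every test of $\mathcal Q$ whose point set is not $C$ has a constant outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F$ be generated by the coefficients of the tests, and take the corresponding base system. Consider a test with point set $S$. Substituting the squeezed construction and the values of the fixed parameters turns it into a polynomial $Q$ in $\eps$, $\delta$, and the movable parameters of $S$. Its coefficients lie in the field of \cref{lem:independent}. If $Q$ is identically zero, its outcome will never change, and we disregard it.

Otherwise take the coefficient of the lowest power of $\delta$ in $Q$, and within it the coefficient of the lowest power of $\eps$. This is a nonzero polynomial $Q_0$ in the movable parameters. On any compact set of parameter values on which $Q_0$ has no zero, $Q$ has the sign of $Q_0$, provided that first $\eps$ and then $\delta$ are chosen small enough.

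If $S$ is not critical, \cref{lem:independent} shows that $Q_0$ is nonzero at the base system, and hence in a neighborhood of it. If $S$ is critical, with slack $\Sigma$, write $Q_0=\Sigma^mQ_1$ where $\Sigma$ does not divide $Q_1$. Using the equation $\Sigma=0$ to eliminate one of the four movable parameters turns $Q_1$ into a nonzero polynomial in the other three. These are algebraically independent, by \cref{lem:independent} applied to $S$ with one point removed. So $Q_1$ is nonzero near the base system, and there $Q_0$ can vanish only where $\Sigma$ does.

Choose a convex neighborhood of the base values of the movable parameters in which these conclusions hold for all tests, and in which no parameter moves by more than $1/100$. For small $\theta>0$, the following systems lie in this neighborhood. Form $Z_0$ by decreasing the larger member of each couple in the sets $X_i$ by $6\theta$. All slacks become $-3\theta$. Form $Z_C$ from $Z_0$ by increasing the larger member of each of the two couples of $C$ by $4\theta$. The slack of $C$ becomes $\theta$. No other critical set contains both of these couples, so all other slacks stay at most $-\theta$ along the segment from $Z_0$ to $Z_C$.

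Thus, for every test whose point set is not $C$, the polynomial $Q_0$ has no zero on this segment. There are finitely many tests and segments. For sufficiently small $\eps$ and then $\delta$, the training sets $P_0$ and $P_C$ built from $Z_0$ and $Z_C$ therefore satisfy the second claim.

For the first claim, let $x\in X_i$ and $y\in Y_j$ be the smaller members of two couples. Their cells have length approximately $2$ and have the midpoints as their right ends, and every window is approximately $(0,1)$. If $d=3$ and the couples have different indices $k$ and $k'$, then $I(x)+I(y)$ is approximately $[10(k-k')-4,\,10(k-k')]$, so the pair misses. In all other cases the couples belong to a common critical set, whose slack is the right end of $I(x)+I(y)$ minus the left end of the window. The pair then hits if the slack is positive and misses if it is negative, with a positive margin in either case. So all these pairs miss in $Z_0$, and exactly one hits in $Z_C$. After decreasing $\eps$ and then $\delta$ if necessary, \cref{thm:correct} gives the first claim and general position.
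\end{proof}

\begin{theorem}
\label{thm:trees}
A deterministic or randomized decision tree with $(d+2)$-point tests that finds the relevant points of $n$ red and blue points in general position in $\R^d$ has worst-case cost $\Omega(n^{3/2})$ for $d=3$ and $\Omega(n^2)$ for $d=4$. For $d=4$, there is such a randomized tree of cost $O(n^2)$.
\end{theorem}

\begin{proof}
Take $N$ as large as $n$ permits, and apply \cref{lem:adversary} to all tests in all trees of the distribution. Fix a critical set $C$. With probability at least $1/3$, the chosen tree is correct on both $P_0$ and $P_C$. It then follows different paths on these inputs, so its path on $P_0$ contains a test whose point set is $C$. A test has only one point set. The expected number of tests on $P_0$ is therefore at least a third of the number of critical sets. This number is $N^3=\Omega(n^{3/2})$ for $d=3$ and $N^2=\Omega(n^2)$ for $d=4$.

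For the upper bound, randomized incremental construction finds the Delaunay triangulation of $n$ points in general position in $\R^4$ with $O(n^2)$ expected orientation and in-sphere tests~\cite{ClaSho}. The relevant points are the endpoints of its red--blue edges.
\end{proof}

\begin{theorem}
\label{thm:hull}
Deterministic or randomized decision trees with five-point tests have cost $\Omega(n^{3/2})$ for each of the following problems on $n$ points:
\begin{enumerate}
\item in $\R^3$, deciding whether five of the points lie on an empty sphere;
\item in $\R^3$, counting the Delaunay tetrahedra of points in general position;
\item in $\R^4$, deciding whether the convex hull is simplicial;
\item in $\R^4$, counting the facets of the convex hull.
\end{enumerate}
\end{theorem}

\begin{proof}
For the last two problems we use inputs lifted from $\R^3$ by $p\mapsto(p,|p|^2)$. A five-point test on the lifted points is a five-point test on the original points. Apply \cref{lem:adversary} with $d=3$ to the tests of the trees, together with all orientation and in-sphere determinants. During the motion from $P_0$ to $P_C$, each of these determinants keeps a constant nonzero sign, except possibly the in-sphere determinant of $C$.

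By \cref{lem:relevant}, the Delaunay triangulations of $P_0$ and $P_C$ differ. Some tetrahedron therefore belongs to exactly one of them. Its vertices must belong to $C$, the determinant of $C$ must have opposite signs in $P_0$ and $P_C$, and all points not in $C$ stay strictly outside its circumsphere throughout the motion. At some moment the determinant of $C$ vanishes. The configuration $P'_C$ at that moment has five points on an empty sphere, and its lift has a facet that is not a simplex. Neither is true of $P_0$. So $P_0$ and $P'_C$ have different answers for the first and third problems.

In $P'_C$, the five tetrahedra with vertices in $C$ share a circumsphere, with all points not in $C$ strictly outside. Those points are therefore outside all five circumspheres throughout the motion. In $P_0$ and in $P_C$, each of the five tetrahedra is consequently Delaunay exactly when the fifth point of $C$ is outside its circumsphere. As the determinant of $C$ changes sign, all five change status, and no other tetrahedron does. The number of Delaunay tetrahedra thus changes parity.

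These tetrahedra are the lower facets of the lifted hull. The upper facets correspond to circumspheres enclosing all other points. None has all its vertices in $C$, so they do not change. Hence $P_0$ and $P_C$ have different answers for the second and fourth problems.

For each of the four problems, a tree can distinguish the two inputs only by a test with point set $C$. The counting argument of \cref{thm:trees} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AlmVas}
Josh Alman and Virginia Vassilevska Williams.
\newblock Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
\newblock arXiv:2610.06783, 2026.

\bibitem{Bre}
David Bremner, Erik Demaine, Jeff Erickson, John Iacono, Stefan Langerman, Pat Morin, and Godfried Toussaint.
\newblock Output-sensitive algorithms for computing nearest-neighbour decision boundaries.
\newblock {\em Discrete Comput. Geom.}, 33(4):593--604, 2005.

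\bibitem{Chan}
Timothy M. Chan.
\newblock A (slightly) faster algorithm for Klee's measure problem.
\newblock {\em Comput. Geom.}, 43(3):243--250, 2010.

\bibitem{Cha}
Bernard Chazelle.
\newblock An optimal convex hull algorithm in any fixed dimension.
\newblock {\em Discrete Comput. Geom.}, 10(4):377--409, 1993.

\bibitem{CheMoDin}
Kangke Cheng, Guanlin Mo, and Hu Ding.
\newblock Euclidean minimum spanning trees in three dimensions in near-linear time.
\newblock arXiv:2612.39536, 2026.

\bibitem{Cla}
Kenneth L. Clarkson.
\newblock More output-sensitive geometric algorithms.
\newblock In {\em Proc. 35th Symp. Foundations of Computer Science (FOCS 1994)}, pages 695--702, 1994.

\bibitem{ClaSho}
Kenneth L. Clarkson and Peter W. Shor.
\newblock Applications of random sampling in computational geometry, II.
\newblock {\em Discrete Comput. Geom.}, 4(5):387--421, 1989.

\bibitem{Epp}
David Eppstein.
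\newblock Finding relevant points for nearest-neighbor classification.
\newblock In {\em Proc. Symp. Simplicity in Algorithms (SOSA 2022)}, pages 68--78, 2022. arXiv:2110.06163.

\bibitem{Eri-lin}
Jeff Erickson.
\newblock Lower bounds for linear satisfiability problems.
\newblock {\em Chicago J. Theoret. Comput. Sci.}, 1999(8), 1999.

\bibitem{Eri-hull}
Jeff Erickson.
\newblock New lower bounds for convex hull problems in odd dimensions.
\newblock {\em SIAM J. Comput.}, 28(4):1198--1214, 1999.

\bibitem{EriSei}
Jeff Erickson and Raimund Seidel.
\newblock Better lower bounds on detecting affine and spherical degeneracies.
\newblock {\em Discrete Comput. Geom.}, 13:41--57, 1995.

\bibitem{Flo}
Alejandro Flores-Velazco.
\newblock Improved search of relevant points for nearest-neighbor classification.
\newblock In {\em Proc. 30th European Symp. Algorithms (ESA 2022)}, volume 244 of {\em LIPIcs}, pages 54:1--54:10, 2022.

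\bibitem{Fre}
Michael L. Fredman.
\newblock New bounds on the complexity of the shortest path problem.
\newblock {\em SIAM J. Comput.}, 5(1):83--89, 1976.

\bibitem{GroPet}
Allan Gr{\o}nlund and Seth Pettie.
\newblock Threesomes, degenerates, and love triangles.
\newblock {\em J. ACM}, 65(4), Article 22, 2018.

\bibitem{HubRamSan}
Birkett Huber, J\"org Rambau, and Francisco Santos.
\newblock The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings.
\newblock {\em J. Eur. Math. Soc.}, 2(2):179--198, 2000.

\bibitem{NevSanWil}
Eran Nevo, Francisco Santos, and Stedman Wilson.
\newblock Many triangulated odd-dimensional spheres.
\newblock {\em Math. Ann.}, 364:737--762, 2016.

\bibitem{Pat}
Mihai P\u{a}tra\c{s}cu.
\newblock Towards polynomial lower bounds for dynamic problems.
\newblock In {\em Proc. 42nd Symp. Theory of Computing (STOC 2010)}, pages 603--610, 2010.

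\bibitem{RohWeb}
Josiah Rohrer and Simon Weber.
\newblock Reducing nearest neighbor training sets optimally and exactly.
\newblock arXiv:2302.02132, 2023.

\bibitem{Sch}
Alexander Schrijver.
\newblock {\em Theory of Linear and Integer Programming}.
\newblock Wiley, 1986.

\bibitem{VasWil}
Virginia Vassilevska Williams and R. Ryan Williams.
\newblock Subcubic equivalences between path, matrix, and triangle problems.
\newblock {\em J. ACM}, 65(5), Article 27, 2018.

\end{thebibliography}
\end{document}
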